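# DiSP: Optimal Structured Pruning of Sparsely Activated Networks via Importance Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained ReLU networks often activate few neurons on each input, but the active set changes from one input to the next. We determine how far this kind of sparsity allows a deep network to be pruned. Consider a network with $L$ hidden layers and $d_{out}$ outputs, normalized so that its weight matrices do not expand sparse vectors, and let $\nu=\min\{L,\sqrt{L\log(1/\epsilon)}\}$. Our algorithm, **Di**ffusive **S**tructured **P**runing (DiSP), uses no data. It deletes neurons, lowers all biases by a common constant, and returns a network of width $d_{out}(kL/\epsilon)^{O(\nu)}$. This network has error at most $\epsilon$ on every normalized input that activates at most $k$ neurons per layer. The bound is independent of the original width and the input dimension.

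Conversely, we construct networks for which every approximating network, of any depth and with any weights, needs width $d_{out}k^{\Omega(\nu)}$. For large $k$ and fixed accuracy, the optimal width is therefore a power of $k$ whose exponent grows as the square root of the depth.

## 1 Introduction

**Background.** Structured pruning removes whole neurons from a trained network. Wolfe and Kyrillidis (2022) proposed that its success is governed by the sparsity of hidden representations, and they proved error bounds of this form for their algorithm i-SpaSP. Their hypothesis is *row* compressibility: after summing over the dataset, a few neurons account for almost all activity. This assumes that one small set of neurons already serves the whole dataset. Their multi-layer bound also carries factors as large as $14^Ld^{(L-1)/2}$, where $d$ is the dense width.

The sparsity reported in trained networks is of a weaker kind. Each input activates few neurons, while different inputs together may use almost all of them (Li et al., 2023; Liu et al., 2023). It is not clear that this helps static pruning at all, or what depth costs if it does.

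**This Work.** We answer both questions. Throughout,

$$\nu=\min\Big\{L,\ \sqrt{L\log(1/\epsilon)}\Big\}.$$

- *Per-example sparsity suffices.* One sub-network of width $d_{out}(kL/\epsilon)^{O(\nu)}$, computed from the weights alone, is accurate on all $k$-sparsely activating inputs at once (Theorem 3). Only the upper half of the restricted isometry property (RIP) is used.
- *The exponent is optimal.* No compression method, including retraining and distillation, can guarantee width below $d_{out}k^{\Omega(\nu)}$ (Theorem 4).
- *The required sparsity has a sharp threshold.* If sorted activations decay as $i^{-1/p}$, width-independent pruning is possible for $p<2$ and impossible for $p=2$ (Corollary 6).
- *Row sparsity can be derived.* Per-example sparsity forces an approximately row-sparse representation, of a size independent of the width (Corollary 7).

Following the influential weights backward from the output gives the exponent $L$ by a short argument. The main contribution is the exponent $\sqrt{L\log(1/\epsilon)}$, in both directions.

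## 2 Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and logarithms are natural. For an index set $\mathcal G$, the vector $x|_{\mathcal G}$ agrees with $x$ on $\mathcal G$ and vanishes elsewhere. We write $x_{\mathcal G}$ and $W_{\mathcal G,\mathcal G'}$ for sub-vectors and sub-matrices. The vector $\operatorname{top}_k(x)$ keeps the $k$ largest entries of $x$ in magnitude. We call $x$ $p$-compressible with magnitude $R$ if its $i$-th largest magnitude is at most $Ri^{-1/p}$ for every $i$.

The standard basis vectors are $\mathbf e_j$, and $\operatorname{diag}(\Sigma)$ is the diagonal part of $\Sigma$. Scalar functions other than the ReLU $\sigma$ act on symmetric matrices through their eigenvalues. A **$K$-gate** is a diagonal matrix with entries in $[0,1]$, at most $K$ of which are non-zero.

**Network Architecture.** We consider networks of arbitrary widths,

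$$h^{(0)}=x\in\mathbb R^{d_{in}},\qquad h^{(\ell+1)}=\sigma\big(W^{(\ell)}h^{(\ell)}+b^{(\ell)}\big)\quad(0\le \ell<L),\qquad f(x)=W^{(L)}h^{(L)}\in\mathbb R^{d_{out}}.$$

An input is **$k$-active** if each of $h^{(1)},\dots,h^{(L)}$ has at most $k$ non-zeros. It is **normalized** if

$$\|h^{(1)}\|+\sum_{\ell=1}^{L-1}\|\sigma(b^{(\ell)})\|\le1 .$$

For example, the whole unit ball is normalized when $\|W^{(0)}\|\le 1$ and the biases are non-positive. To cover approximate sparsity, put $t^{(\ell)}=h^{(\ell)}-\operatorname{top}_k(h^{(\ell)})$ and

$$E_k(x)=\sum_{\ell=1}^L\Big(\|t^{(\ell)}\|+\|W^{(\ell)}t^{(\ell)}\|\Big).$$

This quantity vanishes on $k$-active inputs.

## 3 Related Work

**Provable Pruning.** Greedy selection (Ye et al., 2020), sensitivity sampling (Liebenwein et al., 2020) and i-SpaSP give guarantees for a given dataset or distribution. Mussay et al. (2020) give data-independent neuron coresets, whose size depends on the dimension of the layer's input. Wang et al. (2026) compress deep networks uniformly to width $O(\log(1/\epsilon)^{d_{in}})$, with constants that depend on the network. Their result has a better dependence on $\epsilon$ than ours, but it treats $d_{in}$ as constant, needs analytic activations, and leaves ReLU open. Propagating scalar importance scores backward from the output is the idea of NISP (Yu et al., 2018).

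**Activation Sparsity.** Awasthi et al. (2024) and Li et al. (2026) study the learning of sparsely activated networks with one hidden layer. The latter shift pre-activations downward to keep an approximation sparse, a device we also use. Muthukumar and Sulam (2023) derive multi-layer generalization bounds from stable sets of inactive neurons. Without sparsity, spectral norms do not give width-independent sample complexity for ReLU networks (Vardi et al., 2022).

**Weighted Estimates and Small Rotations.** Our upper bound is a matrix analogue of the exponential-weight method for Gaussian heat kernel bounds (Davies, 1992). Enlarging a weight until a family of operators becomes bounded is an idea of Rubio de Francia (1984). Related commutator estimates bound entanglement rates (Van Acoleyen et al., 2013).

Our lower bound alternates small rotations with ReLUs, as in the quantum Zeno effect. Murari et al. (2026, Appendix A) use this device to approximate the absolute value with norm-one layers; see also Goujon (2026). We combine it with Hadamard matrices to merge about $k$ channels at a cost independent of $k$.

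## 4 Methodology

Fix an integer $k\ge1$ and $0<\epsilon\le 1/2$. DiSP uses the parameters

$$\tau=\frac{\epsilon}{2L\sqrt k},\qquad K=\Big\lceil\frac2{\tau^{2}}\Big\rceil,\qquad \Lambda=\frac6{\epsilon^2},\qquad \kappa=\frac1{6\Lambda L\sqrt K},\qquad \lambda=\frac1{4KL^2},$$

$$\alpha=\frac1{10}\sqrt{\frac{\log(1/\epsilon)}L},\qquad \theta=\frac{\alpha}{\log(2KL)},\qquad \phi(y)=(1+y)^\theta-1 .$$

Since $K\ge32$, we have $\log(2KL)\ge4$.

> **Algorithm 1: DiSP**
>
> Set $\mathcal S_{L+1}=\{1,\dots,d_{out}\}$ and $N_{L+1}=\Lambda I$.
>
> **For** $\ell=L,\dots,1$:
>
> - **Step I: Collecting Candidates.** Set $\Omega_\ell=\{j:\ \|W^{(\ell)}_{\mathcal S_{\ell+1},\,j}\|>\kappa\}$. If $L<\log(1/\epsilon)$, set $\mathcal S_\ell=\Omega_\ell$ and skip Steps II and III.
> - **Step II: Scoring and Pruning.** Set $Y=(N_{\ell+1})_{:,\mathcal S_{\ell+1}}W^{(\ell)}_{\mathcal S_{\ell+1},\Omega_\ell}$, then $M_\ell=(Y^\top Y)^{1/2}$ and $\Sigma_\ell=\phi^{-1}(M_\ell)$. Keep $\mathcal S_\ell=\{j\in\Omega_\ell:(\Sigma_\ell)_{jj}\ge\lambda\}$.
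> - **Step III: Diffusing Importance.** Set $N_\ell=\phi\big(\Sigma_\ell+\tfrac1L\operatorname{diag}(\Sigma_\ell)\big)$.
>
> **Return** the network $\hat f$ that keeps the neurons $\mathcal S_\ell$ in layer $\ell$, with weights unchanged and every hidden bias lowered by $\tau$.

The matrices $M_\ell,\Sigma_\ell,N_\ell$ are indexed by $\Omega_\ell$.

**Why does this work?** The pruned network may lose most of each hidden representation. What matters is the part of the error that can reach the output, and $N_\ell$ measures this part. The bias shift keeps activations sparse after pruning, so errors pass from layer to layer only through $K$-gates.

Step I multiplies the number of neurons by up to $\kappa^{-2}$. Step II cuts it back, because the total score $\operatorname{tr}\Sigma_\ell$ grows by only a factor $1+1/L$ per layer. This pattern of enlarging and then thresholding a support follows CoSaMP (Needell and Tropp, 2009) and i-SpaSP. Step III makes the importance matrix stable under all $K$-gates at once.

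For intuition, regard the logarithm of an eigenvalue of $\Sigma_\ell$ as a position on a line. A gate moves error along this line by $O(\log KL)$. Because a gate is a positive semidefinite contraction, there is no first-order drift. Over $L$ layers, the error therefore travels a distance of order $\sqrt L\log (KL)$.

### 4.1 Computational Complexity

DiSP makes one backward sweep, with two symmetric eigendecompositions and a constant number of matrix products per layer. We work in exact real arithmetic and count an eigendecomposition at cubic cost. If $d$ bounds the hidden and output widths, selecting the neurons costs $O(Ld^3)$.

## 5 Theoretical Results

All proofs are in Appendix A. Let $C$ be a sufficiently large absolute constant, and put

$$s=\big\lceil d_{out}\,(kL/\epsilon)^{C\nu}\big\rceil .$$

**Assumption 1 (Upper RIP).** For $1\le\ell\le L$ and every $s$-sparse $v$, we have $\|W^{(\ell)}v\|\le\|v\|$.

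Spectral norms at most one suffice, and $W^{(0)}$ is unrestricted. By homogeneity, every network can be rescaled to satisfy Assumption 1. Thus $\epsilon$ is the error relative to the product of the restricted norms. If each restricted norm is $\sqrt{1+\delta}$, a fixed absolute error adds about $\delta L/2$ to $\log(1/\epsilon)$. The square-root regime is therefore that of layers whose norms are close to one.

The key estimate says that the effect of a gate on importance is of second order in $\alpha$.

**Lemma 1.** *Suppose $L\ge\log(1/\epsilon)$. Let $\Sigma\succeq0$ and $N=\phi(\Sigma+\operatorname{diag}(\Sigma)/L)$. For every $K$-gate $D$ and every vector $u$,*

$$\|NDu\|^2\le\|Nu\|^2+50\alpha^2\big(\|Nu\|^2+\|u\|^2\big).$$

We call $r^{(1)},\dots,r^{(L)}$ a **residual sequence** for the sets $\mathcal S_\ell$ if

1. $\|r^{(\ell)}\|^2\le2$ and $\|r^{(\ell)}|_{\mathcal S_\ell^c}\|_1\le\sqrt K$ for all $\ell$;
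2. $r^{(1)}$ vanishes on $\mathcal S_1$;
3. for each $\ell<L$, there is a $K$-gate $D$ such that $r^{(\ell+1)}$ agrees with $DW^{(\ell)}r^{(\ell)}$ on $\mathcal S_{\ell+1}$.

Such a sequence may receive a new error of constant size on the deleted neurons of every layer. Very little of it reaches the output.

**Lemma 2.** *Under Assumption 1, DiSP returns sets with $|\mathcal S_\ell|\le s$, and every residual sequence for these sets satisfies $\|W^{(L)}r^{(L)}\|\le\epsilon/2$.*

This gives the main upper bound.

**Theorem 3.** *Under Assumption 1, the network $\hat f$ returned by DiSP has at most $s=\lceil d_{out}(kL/\epsilon)^{C\nu}\rceil$ neurons in each hidden layer. For every normalized input $x$,*

$$\|f(x)-\hat f(x)\|\le\epsilon+E_k(x).$$

*In particular, the error is at most $\epsilon$ on every normalized $k$-active input.*

Any feed-forward network with $m$ first-layer neurons has the form $\psi(Ax)$, where $A$ has $m$ rows. The lower bound holds for all functions of this form.

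**Theorem 4.** *Let $k\ge3$, $L\ge1$, $d_{out}\ge1$ and $0<\epsilon\le1/8$. There is a bias-free network $f$ with $L$ hidden layers, $d_{out}$ outputs and all spectral norms at most one, with the following property. Let $A$ be any matrix with $m$ rows and $\psi$ any function. If $\|f(x)-\psi(Ax)\|\le\epsilon$ for all $k$-active $x$ in the unit ball, then*

$$m\ge\tfrac12\,d_{out}\,(k-1)^{\nu/6-1}.$$

Let $s^\star$ be the least width that suffices to approximate every bias-free network with $L$ hidden layers, $d_{out}$ outputs and spectral norms at most one. Here the error must be at most $\epsilon$ on the network's $k$-active inputs in the unit ball, and the approximating feed-forward network is otherwise arbitrary. Theorems 3 and 4 immediately give the following law.

**Corollary 5.** *If $\epsilon\le1/8$, $\nu\ge18$ and $k\ge L/\epsilon$, then, with absolute implied constants,*

$$s^\star=d_{out}\cdot k^{\Theta\left(\min\left\{L,\ \sqrt{L\log(1/\epsilon)}\right\}\right)} .$$

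Thus deleting neurons and shifting biases is as good in the worst case as any other compression, up to a constant in the exponent. We next replace exact sparsity by compressibility.

**Corollary 6.** *Let $0<p<2$ and $R\ge1$, and suppose $\|W^{(\ell)}\|\le1$ for $\ell\ge1$. For a suitable $k$, DiSP returns width at most $d_{out}(RL/\epsilon)^{C_p\nu}$, where $C_p$ depends only on $p$. Its error is at most $2\epsilon$ on every normalized input whose hidden representations are $p$-compressible with magnitude $R$.*

*For $p=2$ and $R=1$, no width independent of the original dimensions guarantees error $1/8$, even when $L=d_{out}=1$.*

Running DiSP on the transposed weights produces the decomposition from which the analysis of i-SpaSP starts.

**Corollary 7.** *For a bias-free network with all spectral norms at most one, there are sets $\mathcal T_\ell$ of size at most $\lceil d_{in}(kL/\epsilon)^{C\nu}\rceil$ such that $\|h^{(\ell)}|_{\mathcal T_\ell^c}\|\le\epsilon\|x\|$ for every hidden layer $\ell$ and every $k$-active $x$.*

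For any matrix $X$ of $k$-active examples, each hidden representation matrix is therefore $H=Z+E$, with $Z$ supported on the rows $\mathcal T_\ell$ and $\|E\|_F\le\epsilon\|X\|_F$.

The same exponent governs statistical capacity. Recall that $n$ points are shattered with margin $\eta$ if, for some thresholds $c_i$, all $2^n$ sign patterns of $f(x_i)-c_i$ occur with $|f(x_i)-c_i|\ge\eta$.

**Corollary 8.** *Let $\mathcal X$ be a subset of the unit ball in any dimension. Consider the bias-free scalar networks with $L$ hidden layers and spectral norms at most one for which every point of $\mathcal X$ is $k$-active. This class shatters at most $(kL/\epsilon)^{O(\nu)}$ points of $\mathcal X$ with margin $4\epsilon$. If $k\ge3$ and $\epsilon\le1/32$, then for some $\mathcal X$ it shatters at least $(k-1)^{\nu/6-1}$ points with this margin.*

## 6 Conclusion

Sparsity on each example is enough to prune a deep ReLU network to a size independent of its width and input dimension. For $k\ge L/\epsilon$, we have determined the optimal size up to a constant in the exponent, and one backward sweep attains it.

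For smaller $k$, our bounds on $\log(s^\star/d_{out})$ differ by a factor $O(\log(L/\epsilon))$. We do not know whether the bias shift can be avoided, or whether the exponent in Corollary 7 is optimal. The results are worst-case, the constants are not optimized, and we have not evaluated DiSP empirically.

## Appendix A. Main Proofs

### A.1 Properties of $\phi(\cdot)$

**Lemma 9.** *Let $0<\theta\le1/4$ and $0\preceq\Sigma\preceq\Sigma'$. Then*

$$\text{(a)}\ \ \phi(\Sigma)^2\preceq\tfrac12\Sigma,\qquad\qquad\text{(b)}\ \ \phi(\Sigma)^2\preceq\phi(\Sigma')^2+12\theta^2I .$$

**Proof.** For $y\ge0$ we have $\phi(y)^2\le(1+y)^{2\theta}-1\le2\theta y\le y/2$. This gives (a).

For (b), we use the standard formula

$$y^c=\frac{\sin\pi c}{\pi}\int_0^\infty\frac{y}{y+\xi}\,\xi^{c-1}\,d\xi\qquad(y>0,\ 0<c<1).$$

Applying it with $c=2\theta$ and $c=\theta$ gives

$$(y^\theta-1)^2=1+\int_0^\infty\frac y{y+\xi}\,\frac{w(\xi)}{\xi}\,d\xi,\qquad w(\xi)=\frac{2\sin\pi\theta}{\pi}\,\xi^\theta\big((\xi/\xi_0)^\theta-1\big),$$

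where $\xi_0=(\cos\pi\theta)^{-1/\theta}$. The function $-\log\cos\pi\theta$ is convex, vanishes at $0$ and equals $\frac12\log2$ at $1/4$. Hence $\xi_0\le4$.

Since $y/(y+\xi)=1-\xi/(y+\xi)$,

$$\phi(\Sigma')^2-\phi(\Sigma)^2=\int_0^\infty\Big[\big((1+\xi)I+\Sigma\big)^{-1}-\big((1+\xi)I+\Sigma'\big)^{-1}\Big]w(\xi)\,d\xi .$$

Inversion reverses the positive semidefinite order, so the bracket lies between $0$ and $I$. We have $w(\xi)\ge0$ for $\xi\ge\xi_0$. For $\xi<\xi_0$ we have $-w(\xi)\le2\theta\cdot\sqrt2\cdot\theta\log(\xi_0/\xi)$. The negative part of $w$ therefore has integral at most $2\sqrt2\,\theta^2\xi_0\le12\theta^2$. ∎

### A.2 Proof of Lemma 1

Here $\alpha\le1/10$. Put $\Sigma'=\Sigma+\operatorname{diag}(\Sigma)/L$, $Q=I+\Sigma'$ and $a=\log(2KL)$, so that $a\theta=\alpha$. For any vector $v$,

$$v^\top D\Sigma'Dv\overset{i)}{\le}\Big(\sum_{j:D_{jj}\ne0}|v_j|\sqrt{\Sigma'_{jj}}\Big)^2\overset{ii)}{\le}2K\,v^\top\operatorname{diag}(\Sigma)\,v\overset{iii)}{\le}2KL\,v^\top\Sigma'v .$$

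Step $i)$ uses $|\Sigma'_{ij}|^2\le\Sigma'_{ii}\Sigma'_{jj}$. Step $ii)$ uses Cauchy–Schwarz and $\Sigma'_{jj}\le2\Sigma_{jj}$. Step $iii)$ uses $\Sigma'\succeq\operatorname{diag}(\Sigma)/L$. Adding $D^2\preceq I$ gives $DQD\preceq2KL\,Q$, that is,

$$\|Q^{1/2}DQ^{-1/2}\|\le e^{a/2}.$$

Consider the entire matrix function $F(z)=Q^zDQ^{-z}$. Imaginary powers of $Q$ are unitary, so $\|F(z)\|$ depends only on $\operatorname{Re}z$. For real $z$ we have $F(-z)=F(z)^\top$. Thus $\|F\|\le1$ on the line $\operatorname{Re}z=0$, and $\|F\|\le e^{a/2}$ on the lines $\operatorname{Re}z=\pm1/2$. Hadamard's three-lines theorem gives

$$\|F(z)\|\le e^{a|\operatorname{Re}z|}\qquad(|\operatorname{Re}z|\le1/2).$$

In particular, $\|F\|\le e$ on the disc $|z|\le1/a$. By Cauchy's estimate, the $j$-th Taylor coefficient of $F$ at $0$ has norm at most $ea^j$. For $G=F(\theta)-D$, it follows that

$$\|G\|\le\frac{e\alpha}{1-\alpha}\le3.1\alpha,\qquad \|G+G^\top\|=\|F(\theta)+F(-\theta)-2F(0)\|\le\frac{2e\alpha^2}{1-\alpha^2}\le5.5\alpha^2. \tag{1}$$

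Let $P=Q^\theta=I+N$. Then $ND-DN=PD-DP=GP$. With $y=Nu$ and $w=GPu$, we obtain

$$\begin{aligned}\|NDu\|^2=\|Dy+w\|^2&=\|Dy\|^2-2\langle(I-D)y,w\rangle+\|w\|^2+2\langle y,w\rangle\\ &\le\|Dy\|^2+\|(I-D)y\|^2+2\|w\|^2+2\langle y,w\rangle\\ &\le\|y\|^2+2\|w\|^2+2\langle y,w\rangle ,\end{aligned}$$

where the last step uses $D^2+(I-D)^2\preceq I$.

The matrix $PD-DP$ is antisymmetric, so $\langle u,w\rangle=0$. Since $y=Pu-u$,

$$2\langle y,w\rangle=2\langle Pu,GPu\rangle=\langle Pu,(G+G^\top)Pu\rangle .$$

Now (1) gives $\|NDu\|^2\le\|Nu\|^2+25\alpha^2\|Pu\|^2$. The bound $\|Pu\|^2\le2\|Nu\|^2+2\|u\|^2$ completes the proof. ∎

### A.3 Proof of Lemma 2

We first record two facts about Step I. The first is

$$|\Omega_\ell|\le|\mathcal S_{\ell+1}|/\kappa^2\qquad\text{whenever}\qquad|\mathcal S_{\ell+1}|/\kappa^2\le s. \tag{2}$$

To see this, take a non-empty $\mathcal G\subseteq\Omega_\ell$ with $|\mathcal G|\le s$. By Assumption 1, every row of $W^{(\ell)}_{\mathcal S_{\ell+1},\mathcal G}$ has norm at most one. Hence

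$$|\mathcal G|\kappa^2<\|W^{(\ell)}_{\mathcal S_{\ell+1},\mathcal G}\|_F^2\le|\mathcal S_{\ell+1}|.$$

This excludes $|\mathcal G|=s$, so we may take $\mathcal G=\Omega_\ell$. In this situation we also have $\|W^{(\ell)}_{:,\Omega_\ell}\|\le1$.

The second fact concerns a residual sequence. Write $\bar r^{(\ell)}=r^{(\ell)}_{\Omega_\ell}$ and split

$$\big(W^{(\ell)}r^{(\ell)}\big)_{\mathcal S_{\ell+1}}=u_\ell+v_\ell,\qquad u_\ell=W^{(\ell)}_{\mathcal S_{\ell+1},\Omega_\ell}\,\bar r^{(\ell)}.$$

The vector $v_\ell$ involves only columns of norm at most $\kappa$, whose indices lie outside $\mathcal S_\ell$. Therefore

$$\|v_\ell\|\le\kappa\sqrt K=\frac1{6\Lambda L}. \tag{3}$$

**The case $L<\log(1/\epsilon)$.** Here $\nu=L$ and $\mathcal S_\ell=\Omega_\ell$. The quantity $\kappa^{-1}$ is bounded by a fixed power of $kL/\epsilon\ge2$. So (2) gives $|\mathcal S_\ell|\le d_{out}\kappa^{-2L}\le s$ for large $C$.

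We have $\bar r^{(1)}=0$, and (3) gives $\|\bar r^{(\ell+1)}\|\le\|\bar r^{(\ell)}\|+1/(6\Lambda L)$. The same step applies to the output layer. Hence $\|W^{(L)}r^{(L)}\|\le1/(6\Lambda)\le\epsilon/2$.

From now on, $L\ge\log(1/\epsilon)$. Then $\nu=\sqrt{L\log(1/\epsilon)}$ and $\theta\le\alpha/4\le1/40$.

**Bounding the width.** Put $\zeta=\phi^{-1}(\Lambda)\ge1$ and $s_0=3d_{out}\zeta/\lambda$. Since $1+\Lambda\le\epsilon^{-5}$,

$$\zeta\le\epsilon^{-5/\theta}=(2KL)^{50\nu}.$$

The quantities $2KL$, $\lambda^{-1}$ and $\kappa^{-1}$ are bounded by fixed powers of $kL/\epsilon$, and $\nu\ge\sqrt{\log2}$. Hence $s_0/\kappa^2\le s$ for large $C$.

Let $\Sigma'_\ell=\phi^{-1}(N_\ell)$. We show by downward induction that

$$|\mathcal S_\ell|\le s_0,\qquad\operatorname{tr}\Sigma'_\ell\le(1+\tfrac1L)^{L+1-\ell}d_{out}\zeta,\qquad\|\Sigma'_\ell\|\le(1+\tfrac1L)^{L+1-\ell}\zeta .$$

This holds at $\ell=L+1$. Suppose it holds at $\ell+1$. By (2), the matrix $Y$ in Step II is $N_{\ell+1}$ times a matrix of norm at most one. So the ordered eigenvalues of $M_\ell$ are at most those of $N_{\ell+1}$, after padding with zeros. Since $\phi^{-1}$ is increasing and vanishes at zero,

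$$\operatorname{tr}\Sigma_\ell\le\operatorname{tr}\Sigma'_{\ell+1},\qquad\|\Sigma_\ell\|\le\|\Sigma'_{\ell+1}\|.$$

Step III multiplies both quantities by at most $1+1/L$. Also $|\mathcal S_\ell|\le\operatorname{tr}\Sigma_\ell/\lambda\le s_0$, because $(1+1/L)^L\le3$. This closes the induction. Concavity of $\phi$ further gives

$$\|N_\ell\|\le\phi(3\zeta)\le3\Lambda. \tag{4}$$

**Bounding the error.** For $j\in\Omega_\ell\setminus\mathcal S_\ell$, Lemma 9(a) gives

$$\|N_\ell\mathbf e_j\|^2\le\tfrac12(\Sigma'_\ell)_{jj}\le(\Sigma_\ell)_{jj}<\lambda.$$

Thus $w_\ell=\bar r^{(\ell)}|_{\Omega_\ell\setminus\mathcal S_\ell}$ satisfies

$$\|N_\ell w_\ell\|\le\sqrt{\lambda}\,\|w_\ell\|_1\le\sqrt{\lambda K}=\frac1{2L}. \tag{5}$$

Define the potential

$$\Psi_\ell=\big(\|N_\ell\bar r^{(\ell)}\|^2+2\big)^{1/2}.$$

Since $\bar r^{(1)}=w_1$, we have $\Psi_1\le\sqrt2+1/L$.

Extend $u_\ell$ and $v_\ell$ by zeros to the index set of $N_{\ell+1}$. By Step II, $\|N_{\ell+1}u_\ell\|=\|\phi(\Sigma_\ell)\bar r^{(\ell)}\|$. We apply Lemma 9(b), using $12\theta^2\le\alpha^2$ and $\|\bar r^{(\ell)}\|^2\le2$. For $1\le\ell\le L$, this gives

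$$\|N_{\ell+1}u_\ell\|^2+2\le(1+\alpha^2)\Psi_\ell^2. \tag{6}$$

For $\ell<L$, there is a $K$-gate $D$ on $\Omega_{\ell+1}$ with

$$\bar r^{(\ell+1)}=Du_\ell+Dv_\ell+w_{\ell+1}.$$

Since $\|u_\ell\|^2\le2$, Lemma 1 and (6) give

$$\|N_{\ell+1}Du_\ell\|^2+2\le(1+50\alpha^2)(1+\alpha^2)\Psi_\ell^2\le e^{52\alpha^2}\Psi_\ell^2 .$$

By (3), (4) and (5), we have $\|N_{\ell+1}(Dv_\ell+w_{\ell+1})\|\le1/L$. The map $y\mapsto(\|y\|^2+2)^{1/2}$ is 1-Lipschitz, so

$$\Psi_{\ell+1}\le e^{26\alpha^2}\Psi_\ell+\frac1L .$$

Unrolling gives $\Psi_L\le2.5\,e^{26\alpha^2(L-1)}$. Now use (6) with $\ell=L$, where $N_{L+1}=\Lambda I$:

$$\Lambda\|u_L\|\le2.5\,e^{26\alpha^2L}\le2.5/\epsilon .$$

Together with (3), this gives $\|W^{(L)}r^{(L)}\|\le3/(\epsilon\Lambda)=\epsilon/2$. ∎

### A.4 Proof of Theorem 3

The width bound is part of Lemma 2. Fix a normalized input, and note that $K\le s$. Let $g^{(\ell)}$ be the activations of the *unpruned* network with all biases lowered by $\tau$. Let $\hat g^{(\ell)}$ be those of $\hat f$, extended by zeros.

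**Both networks are sparse.** We claim that $g^{(\ell)}$ and $\hat g^{(\ell)}$ have norm at most one and at most $K/2$ non-zeros. Let $z$ be the pre-activation of either network at layer $\ell$, before subtracting $\tau$. We show inductively that

$$\|\sigma(z)\|\le\|h^{(1)}\|+\sum_{j=1}^{\ell-1}\|\sigma(b^{(j)})\|\le1 .$$

This is clear at $\ell=1$. When it holds, at most $\tau^{-2}\le K/2$ entries of $z$ exceed $\tau$. The resulting activation $g$ is therefore $K/2$-sparse, and $\|g\|\le\|\sigma(z)\|$. Assumption 1 then gives $\|\sigma(W^{(\ell)}g+b^{(\ell)})\|\le\|g\|+\|\sigma(b^{(\ell)})\|$, which is the inductive step.

**The cost of the shift.** Put $\Delta_0=0$ and $\Delta_\ell=\|W^{(\ell)}(g^{(\ell)}-h^{(\ell)})\|$. Since $\sigma$ is 1-Lipschitz and $\sigma(z-\tau)=\sigma(\sigma(z)-\tau)$,

$$\|g^{(\ell)}-\operatorname{top}_k(h^{(\ell)})\|\le\Delta_{\ell-1}+\|\sigma(h^{(\ell)}-\tau\mathbf 1)-\operatorname{top}_k(h^{(\ell)})\|\le\Delta_{\ell-1}+\tau\sqrt k+\|t^{(\ell)}\| .$$

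The vector on the left has at most $K/2+k\le K$ non-zeros. By Assumption 1,

$$\Delta_\ell\le\Delta_{\ell-1}+\tau\sqrt k+\|t^{(\ell)}\|+\|W^{(\ell)}t^{(\ell)}\|.$$

Summing over layers gives $\|W^{(L)}g^{(L)}-f(x)\|\le\epsilon/2+E_k(x)$.

**The cost of deletion.** We check that $r^{(\ell)}=g^{(\ell)}-\hat g^{(\ell)}$ is a residual sequence. Both terms are non-negative with norm at most one, so $\|r^{(\ell)}\|^2\le2$. Outside $\mathcal S_\ell$, the vector $r^{(\ell)}$ equals $g^{(\ell)}$, whose $\ell_1$ norm is at most $\sqrt K$. On $\mathcal S_1$ the two networks agree.

For $i\in\mathcal S_{\ell+1}$, the two pre-activations differ by $(W^{(\ell)}r^{(\ell)})_i$. The ReLU is monotone and 1-Lipschitz, so

$$r^{(\ell+1)}_i=D_{ii}(W^{(\ell)}r^{(\ell)})_i\qquad\text{for some }D_{ii}\in[0,1].$$

We take $D_{ii}=0$ if $r_i^{(\ell+1)}=0$ or $i\notin\mathcal S_{\ell+1}$. Since $r^{(\ell+1)}$ is $K$-sparse, $D$ is a $K$-gate.

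Lemma 2 now gives $\|W^{(L)}g^{(L)}-\hat f(x)\|\le\epsilon/2$. Adding the two costs proves the theorem. ∎

### A.5 Proof of Theorem 4

Put

$$T=\lceil2L/\nu\rceil,\qquad J=\Big\lfloor\frac{L-1}{2T}\Big\rfloor,\qquad\beta=\frac{\pi}{2T},\qquad\rho=(1+\sin^2\beta)^{-1/2}.$$

Since $\nu\le L$, we have $T\le3L/\nu$. Hence $J\ge L/(2T)-1\ge\nu/6-1$.

**Slow rotations.** Let $\|B\|^2\le2$, and let $u,v$ be non-negative vectors. Say that $B$ *transfers* $u$ to $v$ if

$$Bu=v-v',\qquad B^\top v=u+u',$$

where $u',v'\ge0$, the supports of $u$ and $u'$ are disjoint, and so are those of $v$ and $v'$. Define

$$V=\rho\begin{pmatrix}\cos\beta\,I&-\sin\beta\,B^\top\\ \sin\beta\,B&\cos\beta\,I\end{pmatrix}.$$

The matrix $V^\top V$ is block diagonal, with norm at most $\rho^2(\cos^2\beta+2\sin^2\beta)=1$. For $0\le\omega\le\pi/2-\beta$,

$$V\begin{pmatrix}\cos\omega\;u\\ \sin\omega\;v\end{pmatrix}=\rho\begin{pmatrix}\cos(\omega+\beta)\,u-\sin\beta\sin\omega\;u'\\ \sin(\omega+\beta)\,v-\sin\beta\cos\omega\;v'\end{pmatrix}.$$

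The ReLU removes exactly the terms in $u'$ and $v'$. So $T$ layers $y\mapsto\sigma(Vy)$ send $(u,0)$ to $\rho^T(0,v)$. We drop the second block of columns in the first layer and the first block of rows in the last. This gives $T$ layers of norm at most one that send $u$ to $\rho^Tv$. These layers depend on $B$ but not on the pair $(u,v)$.

**Merging channels.** Choose a power of two $q$ with $k\le q\le2(k-1)$. Let $\mathbf 1,\chi_1,\dots,\chi_{q-1}\in\{\pm1\}^q$ be the columns of the Sylvester–Hadamard matrix. The vectors

$$v_j^{\pm}=\frac{\mathbf 1\pm\chi_j}{\sqrt{2q}}$$

are non-negative unit vectors. For each $j$, their supports are disjoint and have size $q/2$. The matrices

$$B_1=\sqrt{2/q}\,\big[\chi_1\ \cdots\ \chi_{q-1}\big],\qquad B_2=\sqrt{2/q}\;\mathbf 1^\top$$

both have norm $\sqrt2$. Orthogonality of the Hadamard columns gives, for every $j$,

$$B_1\mathbf e_j=v_j^+-v_j^-,\qquad B_1^\top v_j^+=\mathbf e_j,\qquad B_2v_j^+=1,\qquad B_2^\top\cdot1=v_j^++v_j^- .$$

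Thus $B_1$ transfers $\mathbf e_j$ to $v_j^+$, and $B_2$ transfers $v_j^+$ to the scalar $1$. Composing the two rotations gives a module $\mathbb R^{q-1}\to\mathbb R$ with $2T$ layers that sends every $\mathbf e_j$ to $\rho^{2T}$. On these inputs, each layer has at most $1+q/2\le k$ active neurons.

**The network.** Take $d_{in}=d_{out}(q-1)^J$ and $W^{(0)}=I$. After the first hidden layer come $J$ stages. Each stage splits its input into groups of $q-1$ coordinates and applies the module to every group. Its matrices are block diagonal and have norm at most one. This uses $1+2JT\le L$ hidden layers. All remaining matrices, including $W^{(L)}$, are identities.

Suppose $\sigma(x)=c\,\mathbf e_j$ with $c\ge0$. Then at most one module per stage receives a non-zero input. Hence $x$ is $k$-active, and $\|f(x)\|=\gamma c$ with $\gamma=\rho^{2JT}$. Moreover,

$$\log\frac1\gamma\le JT\beta^2\le\frac{\pi^2L}{8T^2}\le\frac{\pi^2\nu^2}{32L}\le\frac13\log\frac1\epsilon .$$

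So $\gamma\ge\epsilon^{1/3}$.

**Two indistinguishable inputs.** Let $\Pi$ be the orthogonal projection onto $\ker A$. Its trace is at least $d_{in}-m$, so $\Pi_{jj}\ge1-m/d_{in}$ for some $j$. Put

$$y=\Pi\mathbf e_j,\qquad x'=-\sigma(y-y_j\mathbf e_j),\qquad x=x'+y .$$

Then $Ax=Ax'$, $\sigma(x')=0$ and $\sigma(x)=\Pi_{jj}\mathbf e_j$. Both inputs are $k$-active, and both have norm at most $\|y\|\le1$. Since $\psi(Ax)=\psi(Ax')$,

$$2\epsilon\ge\|f(x)-f(x')\|\ge\epsilon^{1/3}\Big(1-\frac m{d_{in}}\Big).$$

For $\epsilon\le1/8$, this forces $m\ge d_{in}/2\ge\frac12d_{out}(k-1)^{\nu/6-1}$. ∎

### A.6 Proof of Corollary 6

Compressibility gives

$$\|t^{(\ell)}\|^2\le R^2\sum_{i>k}i^{-2/p}\le\frac{R^2k^{1-2/p}}{2/p-1}.$$

Also $E_k(x)\le2\sum_\ell\|t^{(\ell)}\|$. Hence $E_k(x)\le\epsilon$ for some $k\le(RL/\epsilon)^{O_p(1)}$ that does not depend on $x$, and Theorem 3 applies.

For $p=2$, take $f(x)=d^{-1/2}\sum_{i=1}^d\sigma(x_i)$ on the cube $\|x\|_\infty\le d^{-1/2}$. Every such input is normalized, and $\sigma(x)$ is $2$-compressible with magnitude one.

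Let $A$ have $m$ rows. A vertex $x$ of the intersection of the cube with $\ker A$ has at least $d-m$ coordinates equal to $\pm d^{-1/2}$. Thus $f(x)+f(-x)\ge1-m/d$, while $f(0)=0$. Any function $\psi(A\,\cdot)$ takes the same value at $x$, $-x$ and $0$, so its error is at least $(1-m/d)/4$. Error $1/8$ therefore requires $m\ge d/2$. ∎

### A.7 Proof of Corollary 7

Run DiSP on the reversed chain $(W^{(L-1)})^\top,\dots,(W^{(0)})^\top$. Its hidden layers are the original ones in reverse order, its output dimension is $d_{in}$, and it satisfies Assumption 1. Let $\mathcal T_\ell$ be the set chosen in the original layer $\ell$.

Fix a $k$-active $x$ and a layer $m$ with $h^{(m)}|_{\mathcal T_m^c}\ne0$. Let $y^{(m)}$ be the unit vector in that direction. Set $y^{(\ell)}=0$ for $\ell>m$, and

$$y^{(\ell)}=D_\ell(W^{(\ell)})^\top y^{(\ell+1)}\qquad(1\le\ell<m),$$

where $D_\ell$ projects onto the support of $h^{(\ell)}$. These vectors are $k$-sparse and have norm at most one. Read in reverse order, they form a residual sequence for the reversed chain.

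Each $y^{(\ell)}$ is supported on active neurons, so $\langle y^{(\ell+1)},h^{(\ell+1)}\rangle=\langle y^{(\ell)},h^{(\ell)}\rangle$ for $1\le\ell<m$. By Lemma 2,

$$\big\|h^{(m)}|_{\mathcal T_m^c}\big\|=\langle y^{(m)},h^{(m)}\rangle=\big\langle(W^{(0)})^\top y^{(1)},x\big\rangle\le\tfrac\epsilon2\|x\| .\qquad∎$$

### A.8 Proof of Corollary 8

Suppose $x_1,\dots,x_n$ are shattered with margin $4\epsilon$. We change each shattering network in three steps. Each step moves its values on these points by at most $\epsilon$.

1. Apply Theorem 3, and pad every hidden layer with zero weights to width $s$.
2. Replace each of $W^{(1)},\dots,W^{(L)}$ by a point of an $(\epsilon/L)$-net inside the spectral-norm unit ball. Such a net has at most $(3L/\epsilon)^{s^2}$ points. Activations have norm at most one and all layers are 1-Lipschitz, so the total change is at most $\epsilon$.
3. Replace each row $w$ of the first matrix by a vector $w'$ with $|\langle w-w',x_i\rangle|\le\delta:=\epsilon/\sqrt s$ for all $i$.

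To find $w'$, start from zero and add $\pm\delta x_i$, with the sign of $\langle w-w',x_i\rangle$, whenever $x_i$ violates the bound. Each update lowers $\|w-w'\|^2$ by at least $\delta^2$. There are at most $s/\epsilon^2$ updates, and hence at most $(2n+1)^{s/\epsilon^2}$ possible vectors $w'$.

Networks realizing different sign patterns differ by at least $8\epsilon$ at some point, so they remain distinct after these changes. Therefore

$$2^n\le(2n+1)^{s^2/\epsilon^2}(3L/\epsilon)^{Ls^2}.$$

This gives $n\le(sL/\epsilon)^{O(1)}=(kL/\epsilon)^{O(\nu)}$.

For the lower bound, take the network of Appendix A.5 with $d_{out}=1$, and let $\mathcal X$ be the standard basis. Replace $W^{(0)}$ by an arbitrary diagonal matrix with entries in $\{0,1\}$. Every point of $\mathcal X$ remains $k$-active, and every pattern of the values $0$ and $\gamma$ is realized. For $\epsilon\le1/32$ we have $\gamma\ge\epsilon^{1/3}\ge8\epsilon$. Thus all $d_{in}\ge(k-1)^{\nu/6-1}$ points are shattered with margin $4\epsilon$. ∎
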